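# Regret Analysis by Counting: Application to Cumulative Oversampling for Budgeted Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret bound of Wang, Yang, Xu and Truong (2020) for cumulative oversampling (CO) in budgeted influence maximization semi-bandits. The idea is to sum the regret one edge at a time. After an edge has been observed $k$ times, its least-squares width is at most $1/\sqrt k$, and the random multiplier that CO applies to this width never exceeds its final value. These two facts replace both the elliptical potential lemma and the concentration analysis of the cumulative samples. We recover the original bound with its exact constants, for every value of the hyper-parameter and for features of any norm. The same argument lowers the order of the bound from $\tilde O(dnm\sqrt T)$ to $\tilde O(nm\sqrt{dT})$.

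## 1 Introduction

In a *stochastic multi-armed bandit*, an agent must learn unknown reward distributions while it collects rewards from them. Upper Confidence Bound (UCB) algorithms act on optimistic estimates (Auer et al. 2002), and Thompson Sampling (TS) acts on random ones (Thompson 1933). The difference matters when the offline problem is NP-hard. Optimism combines directly with an approximation oracle, whereas TS with such an oracle can incur linear regret (Wang and Chen 2018).

Wang et al. (2020) addressed this difficulty with *cumulative oversampling* (CO), building on Abeille and Lazaric (2017) and Oh and Iyengar (2019). CO draws one Gaussian sample per round and retains, for each arm, the largest standardized deviation seen so far. They applied it to budgeted influence maximization (IM) on a graph with $n$ nodes, $m$ edges and $d$-dimensional edge features. Their main theorem bounds the scaled regret over $T$ rounds by $\tilde O(dnm\sqrt T)$, where $\tilde O$ suppresses logarithmic factors.

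Their proof, the only one we know for CO, extends the UCB analysis of Wen et al. (2017). It imports three results from that paper: a confidence bound, a smoothness theorem proved through Markov chains, and an elliptical potential lemma for batches of observations. It then adds a conditional law and a concentration event for the cumulative samples.

Related analyses of UCB algorithms have been streamlined over time. Wang and Chen (2017) isolated the smoothness property and obtained regret $\tilde O(nm\sqrt T)$ without features. Li et al. (2020) and Zhang et al. (2021) proved such smoothness properties by coupling. Perrault et al. (2020) and Liu et al. (2023) simplified the treatment of randomly observed edges. The bound of Liu et al. has order $\tilde O(nd\sqrt{mT})$ for IM, which is smaller than ours when $d<m$. However, it concerns a different algorithm and still relies on an elliptical potential argument.

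**Our contribution** We show that the theorem of Wang et al. (2020) needs neither a potential argument nor a concentration event for the samples. We bound the total estimation error of each edge on every sample path by counting its observations, and then take one expectation. This also saves a factor $\sqrt d$. Every supporting lemma is proved here, including the confidence bound and the oracle guarantee.

The individual tools are known. Summing $1/\sqrt k$ is the usual argument for bandits without features, and Wen et al. (2017) obtain a similar saving when the features are the standard basis vectors. The inequality that extends it to arbitrary features is the familiar leverage bound for a replicated design point in regression. We charge regret to the edges actually observed, as Wen et al. (2017) and Liu et al. (2023) do. The description of CO as a running Gaussian maximum and the geometric bound on non-optimistic rounds are due to Wang et al. (2020). What we add is the edge-by-edge argument for CO and a short treatment of unnormalized features.

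## 2 Budgeted IM Semi-Bandits

We use the model of Wang et al. (2020). Let $\mathcal D=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes and $m\ge1$ edges. Under weights $w:\mathcal E\to[0,1]$, each edge $e$ is independently *live* with probability $w(e)$. A seed set $S$ *activates* all nodes reachable from it along live edges, including the seeds themselves (Kempe et al. 2003). Let $f(S,w)$ be the expected number of activated nodes. An edge is *observed* if its start node is activated. Nodes have positive costs, and $\mathbf c(S)$ denotes the total cost of $S$.

**Problem 1 (Lin-IMB-L).** *The true weights are $\bar w(e)=\mathbf x_e^\top\theta^*\in[0,1]$. The features $\mathbf x_e\in\mathbb R^d$ and a bound $D\ge\|\theta^*\|_2$ are known, but $\theta^*$ is not. In round $t=1,\dots,T$, the agent chooses $S_t$ and a fresh cascade runs under $\bar w$. The agent sees the set $\mathcal E_t^o$ of observed edges and their live indicators $y_e^t$. It seeks to maximize $\mathbb E\sum_t f(S_t,\bar w)$ subject to $\mathbb E\sum_t\mathbf c(S_t)\le B$, where $B>0$.*

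## 3 Approximation Oracle

Each round receives the budget $b=B/T$.

**Problem 2 (IMB).** *Given $w$, find a random seed set that attains*
$$\mathrm{OPT}(w)=\max\{\mathbb E f(S,w):\ \mathbb E\,\mathbf c(S)\le b\}.$$

The best total reward in Problem 1 is $T\cdot\mathrm{OPT}(\bar w)$. Indeed, repeating an optimal solution of Problem 2 attains this value. Conversely, the set that a feasible policy plays in a uniformly random round is feasible for Problem 2.

**Algorithm 1: ORACLE-IMB** (Wang et al. 2020)

1. If $\mathbf c(\mathcal V)\le b$, return $\mathcal V$. Otherwise set $A_0=\emptyset$.
2. For $i=1,2,\dots$, choose $a_i\notin A_{i-1}$ to maximize $[f(A_{i-1}\cup\{a_i\},w)-f(A_{i-1},w)]/\mathbf c(a_i)$, and set $A_i=A_{i-1}\cup\{a_i\}$. Stop at the first index $k$ with $\mathbf c(A_k)>b$.
3. Sample from the best mixture of $A_{k-1}$ and $A_k$ whose expected cost is at most $b$.

Throughout, $\eta=1-1/\mathrm e$. Appendix B gives a direct proof of the following guarantee.

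**Theorem 1** (Wang et al. 2020). *The output $S$ of Algorithm 1 satisfies $\mathbb E f(S,w)\ge\eta\,\mathrm{OPT}(w)$.*

## 4 Online Learning Algorithm for Lin-IMB-L

Fix a hyper-parameter $v>0$. Write $\|x\|_{\mathbf M}=\sqrt{x^\top\mathbf Mx}$ and
$$\alpha_t=\sqrt{d\ln(1+tm/d)+4\ln t}+D.$$

**Algorithm 2: Cumulative Oversampling** (Wang et al. 2020)

Start with $\mathbf M_0=I$, $\mathbf B_0=0$ and $\sigma_0(e)=-\infty$. In round $t$:

1. Set $\theta_t=\mathbf M_{t-1}^{-1}\mathbf B_{t-1}$ and draw $\tilde\theta_t\sim\mathcal N(\theta_t,v^2\alpha_t^2\mathbf M_{t-1}^{-1})$.
2. For each edge, put $\rho_t(e)=\alpha_t\|\mathbf x_e\|_{\mathbf M_{t-1}^{-1}}$ and
$$\tilde w_t(e)=\max\{\mathbf x_e^\top\tilde\theta_t,\ \mathbf x_e^\top\theta_t+\sigma_{t-1}(e)\rho_t(e)\},\qquad \sigma_t(e)=\frac{\tilde w_t(e)-\mathbf x_e^\top\theta_t}{\rho_t(e)}.$$
3. Let $\tilde u_t(e)$ be the projection of $\tilde w_t(e)$ onto $[0,1]$. Play the output $S_t$ of Algorithm 1 on $\tilde u_t$.
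4. Set $\mathbf M_t=\mathbf M_{t-1}+\sum_{e\in\mathcal E_t^o}\mathbf x_e\mathbf x_e^\top$ and $\mathbf B_t=\mathbf B_{t-1}+\sum_{e\in\mathcal E_t^o}y_e^t\mathbf x_e$.

Step 2 presupposes $\mathbf x_e\ne0$. An edge with zero feature has weight zero, so it can be given the estimate zero and ignored.

## 5 Regret Analysis

We first explain why counting suffices, and then state the result. The quantity to be bounded is the scaled regret
$$R^\eta(T)=\sum_{t=1}^T\mathbb E\Big[\mathrm{OPT}(\bar w)-\frac{f(S_t,\bar w)}{\eta}\Big].$$

A potential argument measures how much the observation of one edge reveals about the others. The target bound contains a full factor $m$, so we can afford to ignore this information.

Suppose that $e$ has been observed $k\ge1$ times before round $t$. Then $\mathbf M_{t-1}\succeq k\,\mathbf x_e\mathbf x_e^\top$. Evaluating both quadratic forms at $\mathbf M_{t-1}^{-1}\mathbf x_e$ gives $h\ge kh^2$ for $h=\mathbf x_e^\top\mathbf M_{t-1}^{-1}\mathbf x_e$. Hence
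$$\|\mathbf x_e\|_{\mathbf M_{t-1}^{-1}}\le 1/\sqrt k.\tag{1}$$

The other obstacle is that the multipliers $\sigma_t(e)$ influence which edges are observed, so they are not independent of the widths. However, (1) holds on every sample path, and so does $\sigma_t(e)\le\sigma_T(e)$. The dependence therefore plays no role.

**Theorem 2.** *Let $p=\mathbb P(Z\ge1/v)$ for a standard normal $Z$. For all $v>0$ and $T\ge1$, Algorithm 2 satisfies*
$$R^\eta(T)\le\frac{2nm}{\eta}\,\alpha_T\big(1+v\sqrt{2\ln 2T}\big)\sqrt T+nm\Big(\frac1p+10\Big).\tag{2}$$
*It also satisfies the bound of Wang et al. (2020, Theorem 2),*
$$R^\eta(T)\le\frac{(\alpha_T+\beta_T)nm}{\eta}\sqrt{\frac{dT\ln(1+mT/d)}{\ln2}}+n\Big(\frac{4m\sqrt\pi\,\mathrm e^{1/(2v^2)}}{v}+\frac{\pi^2}{3}\Big),\tag{3}$$
*where $\beta_T=v\alpha_T\big(\sqrt{2\ln2T}+\sqrt{2\ln m+4\ln T}\big)$.*

*Proof sketch (the full proof is in Appendix A).* Call a round good if all confidence intervals hold and all multipliers are at least $1$. The expected number of other rounds is at most $8+m/p$, and each costs at most $n$. A good round is optimistic, so its regret is at most $n/\eta$ times the expected total overestimate on the observed edges.

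By (1), an edge with $k\ge1$ earlier observations is overestimated in a good round by at most $\alpha_T(1+\sigma_T(e))/\sqrt k$. Summing over $k$ and taking the mean of one Gaussian maximum gives (2). A comparison of constants gives (3). $\square$

## A Regret analysis of Algorithm 2

### A.1 Definitions

Let $\mathcal F_t$ be the $\sigma$-algebra generated by everything up to and including the draw of $\tilde\theta_t$. Define the $\mathcal F_t$-measurable events
$$\xi_t=\{|\mathbf x_e^\top\theta_t-\bar w(e)|\le\rho_t(e)\ \ \forall e\},\qquad G_t=\xi_t\cap\{\sigma_t(e)\ge1\ \ \forall e\}.$$
We write $z^+=\max(z,0)$.

### A.2 Preliminaries & concentration results

The first lemma is the smoothness property of Wen et al. (2017) and Wang and Chen (2017). We prove it with the coupling used by Li et al. (2020) and Zhang et al. (2021).

**Lemma 1.** *Let $u\ge w$ be edge weights, and let $\mathcal E^o$ be the set of edges observed in a cascade from $S$ under $w$. Then*
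$$0\le f(S,u)-f(S,w)\le n\,\mathbb E\sum_{e\in\mathcal E^o}\big(u(e)-w(e)\big).$$

*Proof.* Take independent uniform variables $U_e\in[0,1]$. Declare $e$ live under $w$ if $U_e\le w(e)$, and likewise under $u$. The activated set under $u$ contains the one under $w$. If they differ, some $u$-live edge leaves the smaller set. This edge satisfies $e\in\mathcal E^o$ and $w(e)<U_e\le u(e)$.

The event $\{e\in\mathcal E^o\}$ does not depend on $U_e$, because a simple path to the start node of $e$ cannot use $e$. The two sets therefore differ with probability at most $\sum_e\mathbb P(e\in\mathcal E^o)(u(e)-w(e))$. Their sizes differ by at most $n$. $\square$

**Lemma 2.** *For each edge $e$,*
$$\sum_{t=1}^T\mathbb P(\sigma_t(e)<1)\le\frac1p,\qquad \mathbb E\,\sigma_T(e)^+\le v\sqrt{2\ln2T}.$$

*Proof.* Given everything that precedes the draw of $\tilde\theta_t$, the variable $Z_t=\mathbf x_e^\top(\tilde\theta_t-\theta_t)/(v\rho_t(e))$ is standard normal. Thus $Z_1,\dots,Z_T$ are independent standard normals. Step 2 of Algorithm 2 reads $\sigma_t(e)=\max\{vZ_t,\sigma_{t-1}(e)\}$, so $\sigma_t(e)=v\max_{\tau\le t}Z_\tau$. Hence $\mathbb P(\sigma_t(e)<1)=(1-p)^t$, which gives the first claim.

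For $Y=\max_{t\le T}|Z_t|$ and $\lambda>0$, Jensen's inequality gives $\mathrm e^{\lambda\mathbb EY}\le\mathbb E\,\mathrm e^{\lambda Y}\le2T\mathrm e^{\lambda^2/2}$. Taking $\lambda=\sqrt{2\ln2T}$ gives the second claim. $\square$

The confidence bound follows from the method of mixtures (de la Peña et al. 2009; Abbasi-Yadkori et al. 2011).

**Lemma 3.** $\sum_{t=1}^T\mathbb P(\xi_t^c)\le8$.

*Proof.* Fix $t$, write $\mathbf M=\mathbf M_{t-1}=I+\mathbf V$, and let
$$s=\sum_{\tau<t}\sum_{e\in\mathcal E^o_\tau}\big(y_e^\tau-\bar w(e)\big)\mathbf x_e.$$
Then $\theta_t-\theta^*=\mathbf M^{-1}(s-\theta^*)$. By Cauchy–Schwarz and $\mathbf M\succeq I$,
$$|\mathbf x_e^\top\theta_t-\bar w(e)|\le\|\mathbf x_e\|_{\mathbf M^{-1}}\big(\|s\|_{\mathbf M^{-1}}+D\big).$$
So $\xi_t$ can fail only if $\exp\|s\|^2_{\mathbf M^{-1}}>t^4(1+tm/d)^d$. It suffices to prove
$$\mathbb E\exp\|s\|_{\mathbf M^{-1}}^2\le(1+tm/d)^d\qquad\text{for }t\ge8,\tag{4}$$
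since Markov's inequality then bounds the sum by $7+\sum_{t\ge8}t^{-4}<8$.

Reveal each cascade one edge at a time, examining an edge only after its start node is known to be active. Each edge is selected before its own outcome is seen, so that outcome is conditionally Bernoulli with mean $\bar w(e)$. Pad every round to $m$ steps with zero feature vectors. Hoeffding's lemma states that $\mathbb E\,\mathrm e^{a(y-\mathbb Ey)}\le\mathrm e^{a^2/8}$ for real $a$ and a random variable $y\in[0,1]$. Applying it at each step yields
$$\mathbb E\exp\big(\lambda^\top s-\tfrac18\lambda^\top\mathbf V\lambda\big)\le1\qquad\forall\lambda\in\mathbb R^d.$$
For a fixed positive definite $\mathbf Q$, integrate over $\lambda\sim\mathcal N(0,4\mathbf Q^{-1})$ and complete the square:
$$\mathbb E\,L(\mathbf Q)\le1,\qquad L(\mathbf Q):=\sqrt{\frac{\det\mathbf Q}{\det(\mathbf Q+\mathbf V)}}\ \exp\big(2\|s\|^2_{(\mathbf Q+\mathbf V)^{-1}}\big).\tag{5}$$
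Under the usual normalization $\|\mathbf x_e\|_2\le1$, we have $\det\mathbf M\le(\operatorname{tr}\mathbf M/d)^d\le(1+tm/d)^d$. Taking $\mathbf Q=I$ then proves (4). For unnormalized features, Lemma 4 below derives (4) from (5). $\square$

### A.3 Proof of Theorem 2

*Proof of (2).* Put $\Delta_t(e)=\mathbf 1\{G_t\}\,(\tilde u_t(e)-\bar w(e))$. Since $\tilde w_t(e)=\mathbf x_e^\top\theta_t+\sigma_t(e)\rho_t(e)$, on $G_t$ we have
$$0\le\tilde w_t(e)-\bar w(e)\le(1+\sigma_t(e))\rho_t(e).$$
Projecting onto $[0,1]$ and using $\sigma_t(e)\le\sigma_T(e)$, we obtain on every sample path
$$0\le\Delta_t(e)\le\min\Big\{1,\ \alpha_T\big(1+\sigma_T(e)^+\big)\|\mathbf x_e\|_{\mathbf M_{t-1}^{-1}}\Big\}.\tag{6}$$

On $G_t$,
$$\eta\,\mathrm{OPT}(\bar w)\le\eta\,\mathrm{OPT}(\tilde u_t)\le\mathbb E[f(S_t,\tilde u_t)\mid\mathcal F_t]\le\mathbb E\Big[f(S_t,\bar w)+n\sum_{e\in\mathcal E_t^o}\Delta_t(e)\ \Big|\ \mathcal F_t\Big].$$
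The first inequality is the monotonicity in Lemma 1, and the second is Theorem 1. The third is the upper bound in Lemma 1, applied given $\mathcal F_t$ and $S_t$. Outside $G_t$, the regret of the round is at most $n$. Summing over rounds gives
$$R^\eta(T)\le n\sum_{t=1}^T\mathbb P(G_t^c)+\frac n\eta\sum_{e\in\mathcal E}\mathbb E\sum_{t:\,e\in\mathcal E_t^o}\Delta_t(e).\tag{7}$$

By Lemmas 2 and 3, $\sum_t\mathbb P(G_t^c)\le8+m/p$. Now fix $e$. Its first observation contributes at most $1$ to the last sum in (7). By (1) and (6), its $(k+1)$-st observation contributes at most $\alpha_T(1+\sigma_T(e)^+)/\sqrt k$. Therefore
$$\sum_{t:\,e\in\mathcal E_t^o}\Delta_t(e)\le1+2\alpha_T\big(1+\sigma_T(e)^+\big)\sqrt T.$$
Take expectations using Lemma 2 and substitute into (7). Since $8n+nm/\eta\le10nm$, this proves (2).

*Proof of (3).* Only constants remain to be compared. Let $\Lambda=d\log_2(1+mT/d)$, so that the first term of (3) is $(\alpha_T+\beta_T)nm\sqrt{\Lambda T}/\eta$. From $(1+mT/d)^d\ge T$ we get $\Lambda\ge\log_2T$ and $\alpha_T\ge\sqrt{5\ln T}$.

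For $T\le512$, the trivial bound $R^\eta(T)\le nT$ suffices. If $T=1$, the term $n\pi^2/3$ covers it. If $2\le T\le512$, the first term covers it, because
$$\alpha_T\sqrt\Lambda/\eta\ge4\ln T\ge\sqrt T.$$
The last inequality holds at both endpoints, and the difference of its two sides is concave in $\sqrt T$.

For $T>512$, we have $\sqrt\Lambda\ge3$. Since $\beta_T\ge v\alpha_T\sqrt{2\ln2T}$ and $\alpha_T\ge1$, the first term of (3) exceeds that of (2) by at least $nm\sqrt T\ge17nm$. It is thus enough to show
$$\frac1p\le7+\frac{4\sqrt\pi\,\mathrm e^{1/(2v^2)}}{v}.$$
If $v\ge1$, then $p\ge\mathbb P(Z\ge1)>1/7$. If $z=1/v>1$, the standard normal density $\varphi$ satisfies
$$\frac{\varphi(z)}z=\int_z^\infty(1+y^{-2})\varphi(y)\,dy\le2p.$$
Hence $1/p\le2\sqrt{2\pi}\,z\,\mathrm e^{z^2/2}\le4\sqrt\pi\,z\,\mathrm e^{z^2/2}$. $\square$

### A.4 Auxiliary lemma

Wang et al. (2020) use $\|\mathbf x_e\|_2\le1$ implicitly, through the lemmas of Wen et al. (2017). In that setting this subsection is unnecessary. We include it because their theorem is stated without the normalization. The argument uses the finiteness of the edge set; for unrestricted adaptive covariates with $d>1$, no such norm-free bound is possible (Chen et al. 2026).

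**Lemma 4.** *Inequality (4) holds for features of any norm.*

*Proof.* For $J\subseteq\mathcal E$, let $\mathbf X_J$ be the matrix with columns $\mathbf x_e$, $e\in J$. Put $\mathbf Q_J=I+\mathbf X_J\mathbf X_J^\top$ and $g_J=\det(\mathbf X_J^\top\mathbf X_J)$, with $g_\emptyset=1$. Then $\det\mathbf Q_J=\det(I+\mathbf X_J^\top\mathbf X_J)\ge g_J$.

Let $K$ be the set of edges observed before round $t$. Expansion in principal minors gives
$$H:=\det(I+t\mathbf X_K\mathbf X_K^\top)=\det(I+t\mathbf X_K^\top\mathbf X_K)=\sum_{J\subseteq K,\ |J|\le d}t^{|J|}g_J.$$
For $J\subseteq K$, we have $\mathbf X_J\mathbf X_J^\top\preceq\mathbf V\preceq(t-1)\mathbf X_K\mathbf X_K^\top$. Hence $\mathbf Q_J+\mathbf V$ is bounded above by both $2\mathbf M$ and $I+t\mathbf X_K\mathbf X_K^\top$, and so
$$L(\mathbf Q_J)\ge\sqrt{g_J/H}\ \exp\|s\|^2_{\mathbf M^{-1}}.$$
The numbers $t^{|J|}g_J/H$ in the expansion sum to $1$, so their square roots sum to at least $1$. Therefore
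$$\exp\|s\|^2_{\mathbf M^{-1}}\le\sum_{J\subseteq\mathcal E,\ |J|\le d}t^{|J|/2}L(\mathbf Q_J).$$
Each $\mathbf Q_J$ is deterministic, so (5) bounds the mean of the right side by $\sum_{j=0}^d\binom mjt^{j/2}$. For $t\ge8>\mathrm e^2$ and $1\le j\le d$,
$$\binom mjt^{j/2}\le\Big(\frac{\mathrm e\,m\sqrt t}{j}\Big)^j\le\Big(\frac{tm}{j}\Big)^j\le\binom dj\Big(\frac{tm}d\Big)^j.$$
The binomial theorem gives (4). $\square$

## B Proof of the offline result

*Proof of Theorem 1.* We apply the classical greedy recursion (Wolsey 1982; Khuller et al. 1999) directly to the randomized optimum. Suppress $w$ from the notation. The function $f$ is an average of coverage functions, so it is monotone and submodular, with $f(\emptyset)=0$. The case $\mathbf c(\mathcal V)\le b$ is immediate.

Otherwise, let $r_i$ be the ratio attained by $a_i$. Every set $S$ satisfies
$$f(S)\le f(S\cup A_{i-1})\le f(A_{i-1})+r_i\,\mathbf c(S).$$
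Averaging over an optimal random $S$ gives $\mathrm{OPT}-f(A_{i-1})\le r_ib$.

Consider the mixture that plays $A_k$ with probability $q=(b-\mathbf c(A_{k-1}))/\mathbf c(a_k)$ and $A_{k-1}$ otherwise. Its expected cost is $b$. Let $F_k$ be its expected reward, and put $\ell_k=q\,\mathbf c(a_k)$. For $1\le i<k$, put $F_i=f(A_i)$ and $\ell_i=\mathbf c(a_i)$, and let $F_0=0$. Then $\sum_{i=1}^k\ell_i=b$ and $F_i=F_{i-1}+r_i\ell_i$, so
$$\mathrm{OPT}-F_i\le(1-\ell_i/b)(\mathrm{OPT}-F_{i-1}),\qquad i=1,\dots,k.$$
The factors $1-\ell_i/b$ are nonnegative, and hence
$$\mathrm{OPT}-F_k\le\mathrm{OPT}\prod_{i=1}^k(1-\ell_i/b)\le\mathrm{OPT}/\mathrm e.$$
The mixture chosen by Algorithm 1 earns at least $F_k$. $\square$
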